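\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\PoF}{\mathrm{PoF}}
\newcommand{\ff}{\mathcal{F}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The Exact Price of Fairness for Demands \\ with Lower Tail Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how to divide a fixed amount of resource among groups with random
demands when the chances of being served may differ by at most $\alpha$ between
groups. Suppose that each demand is at most $1-\epsilon$ times its mean with
probability at most $\delta$. Mettanant and Fakcharoenphol~[2021] proved that
the Price of Fairness (PoF) is then at most $1/(1-\alpha)$, provided that
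$\alpha\geq\epsilon+\delta$. We show that for every $\alpha\in[0,1)$, including
perfect fairness, the worst-case PoF is exactly
\[
\frac{1}{\alpha+(1-\delta)(1-\max(\alpha,\epsilon))}.
\]
This follows from a formula for the worst-case PoF of any family of demands that
contains the constants. We also find the exact guarantee of the allocation
proportional to the means, and obtain sharp bounds for Poisson, bounded-variance
and other common demands.
\end{abstract}

\section{Introduction}

When a resource has to be divided before the demand for it is known, serving as
many people as possible may conflict with giving everyone the same chance of
being served. Elzayn {\em et al.}~\cite{Elzayn} modeled this conflict with
groups whose numbers of candidates are random, and gave algorithms that learn a
good fair allocation. An allocation is $\alpha$-fair if the probability that a
candidate is served varies by at most $\alpha$ across groups. The Price of
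Fairness (PoF) is the factor by which this requirement lowers the best possible
utilization.

Donahue and Kleinberg~\cite{DK} studied the PoF for known distributions. For
fractional allocations, they proved that it is at most $1/\alpha$ and that it is
unbounded when $\alpha=0$. They also showed that it equals 1 for suitable
families of rescaled copies of one distribution. Mettanant and
Fakcharoenphol~\cite{MF} assumed instead that each demand $C$ satisfies
$\Pr[C\leq(1-\epsilon)\E[C]]\leq\delta$. They analyzed the {\em mean-weighted
allocation}, which is proportional to the expected demands, and obtained
$\PoF\leq 1/(1-\epsilon-\delta)\leq 1/(1-\alpha)$ for
$\epsilon+\delta\leq\alpha<1$. To our knowledge, this is the best previous bound
under their assumption. It does not cover small $\alpha$, and it does not
improve as the fairness requirement is relaxed.

This paper determines the worst case for all values of the three parameters. Our
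main result (Theorem~\ref{thm:main}) is that
\[
\sup\PoF(\alpha)=
\begin{cases}
\dfrac{1}{(1-\epsilon)(1-\delta)+\alpha} & \text{if } 0\leq\alpha\leq\epsilon,\\[3mm]
\dfrac{1}{1-\delta(1-\alpha)} & \text{if } \epsilon\leq\alpha<1.
\end{cases}
\]
Thus even perfect fairness costs less than the earlier bound for
$(\epsilon+\delta)$-fairness. Moreover, in the whole range covered by~\cite{MF},
the true price does not depend on $\epsilon$. For example, when $\epsilon=0.1$,
$\delta=0.001$ and $\alpha=0.101$, the bound drops from about $1.112$ to about
$1.0009$.

The proof applies to arbitrary demands. We attach an explicit number
$\Lambda_\alpha$ to each single distribution, and show that the fraction of
utilization lost to fairness is at most the largest $\Lambda_\alpha$ among the
groups. For every distribution, this loss is approached by pairing it with one
constant demand (Theorem~\ref{thm:general}). For Poisson demands with means at
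least $M$, for instance, the worst loss is asymptotic to $\kappa(0)/\sqrt M$ at
$\alpha=0$, with an explicit constant $\kappa(0)$, and it is exponentially small
in $M$ for fixed $\alpha>0$. The estimates in~\cite{MF} give a loss of order
$\sqrt{(\log M)/M}$, and need $\alpha$ to be at least of that order. We also
find the exact utilization guarantee of the mean-weighted allocation, and show
that no rule that sees only the means does better (Theorem~\ref{thm:mean}).

Our argument is closest to the proof of the $1/\alpha$ bound in~\cite{DK}, which
starts from an optimal allocation and truncates its service probabilities to
$[0,\alpha]$. We use a moving window $[t,t+\alpha]$ and account for the
utilization recovered from the released resource. Demands with an atom at zero
appear as bad examples in both~\cite{DK} and~\cite{MF}, and our examples build
on these. General bounds on the price of proportional and max-min
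fairness~\cite{BFT,CDG} depend on the number of players, whereas ours depend
only on the shapes of the demands. Fair rationing of demands that are revealed
one at a time~\cite{MNR} is a different model.

Section~\ref{sect:def} gives the definitions and the earlier theorems.
Section~\ref{sect:examples} describes the two examples behind the formula.
Section~\ref{sect:general} contains the general analysis, and
Section~\ref{sect:specific} applies it to particular distributions.

\section{Problem definitions and review of earlier results}
\label{sect:def}

We use the fractional model of~\cite{DK,MF}. Group $i\in\{1,\ldots,K\}$ has a
random demand $C_i\geq0$ with mean $\mu_i\in(0,\infty)$, and $Z=\sum_i\mu_i$.
Only the marginal distributions matter. Given $R>0$ units of resource, an
{\em allocation} is a vector $\vv\geq0$ with $\sum_iv_i=R$. The
{\em availability} for group $i$ and the {\em utilization} are
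\[
q_i(v_i)=\frac{\E[\min(C_i,v_i)]}{\mu_i},
\qquad
U(\vv)=\sum_{i=1}^K\mu_i\,q_i(v_i).
\]
A vector $\vv$ is {\em $\alpha$-fair} if $|q_i(v_i)-q_j(v_j)|\leq\alpha$ for all
$i,j$. Throughout, $0\leq\alpha<1$. Let $U^*$ be the largest utilization of an
allocation and $U^*_\alpha$ the largest utilization of an $\alpha$-fair
allocation. Then
\[
\PoF(\alpha)=U^*/U^*_\alpha .
\]
Both maxima exist by compactness; an $\alpha$-fair allocation exists by
Lemma~\ref{lemma:complete} below, applied to the zero vector. For a family $\ff$
of distributions, $\PoF_\ff(\alpha)$ is the supremum of $\PoF(\alpha)$ over all
$K$, all $R$, and all choices of demands from $\ff$.

For $0<\epsilon,\delta<1$, a demand $C$ satisfies the
{\em $(\epsilon,\delta)$-lower deviation inequality}~\cite{MF} if
$\Pr[C\leq(1-\epsilon)\E[C]]\leq\delta$. The mean-weighted allocation is
$v_i=R\mu_i/Z$. We compare our results with the following two theorems.

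\begin{theorem}[Theorem 1 from~\cite{DK}]
For any demands and any $\alpha>0$, we have $\PoF(\alpha)\leq1/\alpha$.
\label{thm:DK}
\end{theorem}

\begin{theorem}[Lemmas 5 and 8 and Theorem 2 from~\cite{MF}]
Let every demand satisfy the $(\epsilon,\delta)$-lower deviation inequality. The
mean-weighted allocation is $(\epsilon+\delta-\epsilon\delta)$-fair and has
utilization at least $(1-\epsilon-\delta)U^*$. Consequently, for
$\epsilon+\delta\leq\alpha<1$ we have $\PoF(\alpha)\leq1/(1-\alpha)$, and also
$\PoF(\alpha)\leq1+2\alpha$ if $\epsilon+\delta\leq1/2$.
\label{thm:MF}
\end{theorem}

It is convenient to normalize a demand $C$ to $X=C/\E[C]$. Let $F$ be the
cumulative distribution function of $X$, write $z^+=\max(z,0)$, and define, for
$x\geq0$,
\[
g(x)=\E[\min(X,x)]=\int_0^x(1-F(z))\,dz,
\qquad
D(x)=\E[(x-X)^+]=x-g(x)=\int_0^xF(z)\,dz.
\]
The function $g$ is concave and 1-Lipschitz, starts at 0, tends to 1, and is
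strictly increasing as long as it is below 1. Let $c(t)$ be the least $x$ with
$g(x)=t$. This is the cost of availability $t$ per unit of mean demand. It is
defined and continuous on $[0,1)$, and it is defined at $t=1$ if $g$ reaches 1.
Wherever it is defined,
\begin{equation}
c(t)-c(s)\geq t-s\qquad\text{for } s\leq t.
\label{eq:lip}
\end{equation}
A subscript $i$ refers to group $i$, so that $q_i(v)=g_i(v/\mu_i)$.

\section{Illustrative examples}
\label{sect:examples}

Fairness can waste resource in two ways. We describe them informally here; the
lower bounds are proved in Section~\ref{sect:pof}. In this section and the next,
\[
a=1-\epsilon,\qquad p=1-\delta,\qquad b=ap.
\]
In both examples $R=1$ and the first group has constant demand 1, so $U^*=1$.

First, let $X^0$ equal $1/p$ with probability $p$ and 0 otherwise, so that
\begin{equation}
g(x)=\min(px,1).
\label{eq:ex1}
\end{equation}
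Give the second group demand $\mu X^0$ with $\mu$ very large. Its availability
is nearly 0 under every allocation, so the first group may receive only about
$\alpha$. The rest of the resource is used with probability $p$, and the fair
utilization is about $\alpha+p(1-\alpha)$.

Second, for $a<a'<1$ and $0<\gamma<p$, let $X^{a',\gamma}$ take the values $0$,
$a'$ and $a'+(1-pa')/\gamma$ with probabilities $\delta$, $p-\gamma$ and
$\gamma$. Its mean is 1, and
\begin{equation}
g(x)=\min\bigl(px,\ pa'+\gamma(x-a'),\ 1\bigr).
\label{eq:ex2}
\end{equation}
Give the second group demand $\mu X^{a',\gamma}$, where $a'$ is close to $a$ and
$\gamma\ll\mu\ll1$. This group contributes almost no utilization, and its
availability cannot be raised much above $b$. When $b+\alpha<1$, it holds the
first group down to about $b+\alpha$.

The variables $X^0$ and $X^{a',\gamma}$, as well as the positive constants,
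satisfy the $(\epsilon,\delta)$-lower deviation inequality. We shall see that
the worse of these two examples is the worst of all instances.

\section{General bounds and fairness analysis}
\label{sect:general}

Let $X\geq0$ have mean 1. For $0\leq s<t<1-\alpha$, put
\begin{equation}
h=1-\alpha-t,\qquad d=c(t)-c(s),\qquad
L(s,t)=\frac{h\,\bigl(d-(t-s)\bigr)}{d+hs},
\label{eq:L}
\end{equation}
and define
\[
\Lambda_\alpha(X)=\sup_{0\leq s<t<1-\alpha}L(s,t).
\]
For a demand $C$ we write $\Lambda_\alpha(C)=\Lambda_\alpha(C/\E[C])$. The
quantity $d-(t-s)\geq0$ is the resource wasted in raising the availability from
$s$ to $t$. For fixed $s$ and $t$, the fraction in~\eqref{eq:L} is nondecreasing
in $d$ and in $h$. In particular, $\Lambda_\alpha$ is nonincreasing in $\alpha$.
It also has a simple upper bound.

\begin{lemma}
We have $L(s,t)\leq h\,F(c(t))\leq D(1-\alpha)$. Hence
$\Lambda_\alpha(X)\leq D(1-\alpha)<1$.
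\label{lemma:shortfall}
\end{lemma}
\begin{proof}
Let $y=c(t)$. Since $d-(t-s)=D(y)-D(c(s))\leq dF(y)$, the first inequality
holds. The function $D$ is convex and $F(y)\in[0,1]$ is a subgradient at $y$.
Therefore
\[
D(1-\alpha)\geq D(y)+F(y)(1-\alpha-y)
\geq F(y)\bigl(D(y)+1-\alpha-y\bigr)=F(y)\,h.
\]
Finally, $D(1-\alpha)=1-\alpha-g(1-\alpha)<1$.
\end{proof}

\subsection{Fairness}

We first note that leftover resource does no harm. This is Lemma~1 of~\cite{DK};
we include a short proof.

\begin{lemma}
If $\vv\geq0$ is $\alpha$-fair and $\sum_iv_i\leq R$, then some $\alpha$-fair
allocation has utilization at least $U(\vv)$.
\label{lemma:complete}
\end{lemma}
\begin{proof}
For $u\in[0,1)$, give group $i$ the amount $\max(v_i,\mu_ic_i(u))$. Its
availability becomes $\max(q_i(v_i),u)$, so the new vector is $\alpha$-fair and
its utilization is no smaller. The total amount is continuous in $u$ and is at
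most $R$ at $u=0$. If it reaches $R$, we are done. Otherwise, as $u\to1$, the
vectors increase to a vector of total at most $R$ in which all availabilities
are 1. Any remainder can then be given to any group.
\end{proof}

Fix an allocation $\vv^*$ with utilization $U^*$. Let $s_i=q_i(v_i^*)$ and
$R_0=\sum_i\mu_ic_i(s_i)\leq R$. For $0\leq t<1-\alpha$, define the
{\em clipped vector} $\vv(t)$ by
\[
s_i(t)=\min\bigl(\max(s_i,t),\,t+\alpha\bigr),
\qquad v_i(t)=\mu_i\,c_i(s_i(t)).
\]
Its availabilities $s_i(t)$ lie in $[t,t+\alpha]$, so it is $\alpha$-fair.

\begin{lemma}
Either $U^*_\alpha=U^*$, or $\sum_iv_i(t)=R_0$ for some $t\in[0,1-\alpha)$.
\label{lemma:window}
\end{lemma}
\begin{proof}
The sum is continuous in $t$ and is at most $R_0$ at $t=0$. If it never equals
$R_0$, it always stays below $R_0$. Since
$s_i(t)\geq\min(s_i,t+\alpha)\geq(t+\alpha)s_i$, Lemma~\ref{lemma:complete} then
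gives $U^*_\alpha\geq(t+\alpha)U^*$ for every $t<1-\alpha$. Let $t\to1-\alpha$.
\end{proof}

\subsection{Utilization}

The next lemma is the key step. It charges the loss caused by clipping to the
optimal utilization of both the groups that give up resource and the groups that
receive it.

\begin{lemma}
Let $\Lambda=\max_i\Lambda_\alpha(C_i)$. If $\sum_iv_i(t)=R_0$, then
$U(\vv(t))\geq(1-\Lambda)U^*$.
\label{lemma:util}
\end{lemma}
\begin{proof}
Let $h=1-\alpha-t$, $I=\{i:s_i>t+\alpha\}$ and $J=\{j:s_j<t\}$. Put
\[
U_I=\sum_{i\in I}\mu_is_i,\quad U_J=\sum_{j\in J}\mu_js_j,\quad
\Delta_I=\sum_{i\in I}\mu_i(s_i-t-\alpha),\quad
\Delta_J=\sum_{j\in J}\mu_j(t-s_j).
\]
Then $U^*-U(\vv(t))=\Delta_I-\Delta_J$. By assumption, the amount released by
$I$ equals the amount received by $J$. Call it $T$:
\[
T=\sum_{i\in I}\mu_i\bigl(c_i(s_i)-c_i(t+\alpha)\bigr)
=\sum_{j\in J}\mu_jd_j,
\qquad\text{where } d_j=c_j(t)-c_j(s_j).
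\]
By~\eqref{eq:lip}, and because $s_i-(t+\alpha)\leq hs_i$ when $s_i\leq1$,
\begin{equation}
\Delta_I\leq T\qquad\text{and}\qquad\Delta_I\leq hU_I.
\label{eq:donors}
\end{equation}
If $T=0$, nothing is lost, so assume $T>0$. For each $j\in J$, the definition of
$\Lambda$ gives $h(d_j-(t-s_j))\leq\Lambda(d_j+hs_j)$. Multiplying by $\mu_j/h$
and summing, we obtain
\begin{equation}
T-\Delta_J\leq\Lambda\,(T/h+U_J).
\label{eq:receivers}
\end{equation}
Combining~\eqref{eq:donors} and~\eqref{eq:receivers},
\[
\Delta_I-\Delta_J
\leq\frac{\Delta_I}{T}(T-\Delta_J)
\leq\Lambda\left(\frac{\Delta_I}{h}+\frac{\Delta_I}{T}U_J\right)
\leq\Lambda(U_I+U_J)\leq\Lambda U^*.
\qedhere
\]
\end{proof}

We now construct matching instances. The basic case has $k=1$, $Y=1$ and
$\eta=0$; the general form is used for Poisson demands.

\begin{lemma}
Let $X,Y\geq0$ have mean 1, and let $s,t,h,d$ and $c$ be as in~\eqref{eq:L} for
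$X$. Suppose that $\E[(1-Y)^+]\leq\eta<h$, and put $m=d/(h-\eta)$. For any
$\mu>0$ and integer $k\geq1$, take $k$ groups with demand distributed as $\mu X$,
one group with demand $k\mu mY$, and $R=k\mu(c(s)+m)$. Then
\[
\PoF(\alpha)\geq\frac{s+m(1-\eta)}{t+m-d}.
\]
The right side is continuous in $\eta$ and equals $1/(1-L(s,t))$ at $\eta=0$.
\label{lemma:lower}
\end{lemma}
\begin{proof}
The assumption on $Y$ implies $\E[\min(Y,z)]\geq\min(z,1)-\eta$ for all
$z\geq0$. Giving $\mu c(s)$ to each of the first $k$ groups and $k\mu m$ to the
last shows that $U^*\geq k\mu(s+m(1-\eta))$.

Consider an $\alpha$-fair allocation in which the first $k$ groups receive
$k\mu x$ in total. Suppose that $x<c(t)$. Then one of them has availability
below $t$. The last group receives more than $k\mu(m-d)$, and
$(m-d)/m=t+\alpha+\eta<1$, so its availability exceeds $t+\alpha$. This
contradicts fairness. Hence $x\geq c(t)$. Since $g$ is concave and 1-Lipschitz,
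the utilization is at most
\[
k\mu\bigl(g(x)+c(s)+m-x\bigr)\leq k\mu\bigl(t-c(t)+c(s)+m\bigr)=k\mu(t+m-d).
\]
At $\eta=0$ we have $m=d/h$, and $1-(t+m-d)/(s+m)=L(s,t)$.
\end{proof}

\subsection{The exact bound on PoF}
\label{sect:pof}

The lemmas above reduce the worst case over all instances to a calculation with
one distribution at a time.

\begin{theorem}
Every instance satisfies
\[
1-\frac{1}{\PoF(\alpha)}\leq\max_i\Lambda_\alpha(C_i)
\leq\max_i\E\bigl[(1-\alpha-C_i/\mu_i)^+\bigr].
\]
If a family $\ff$ contains all positive constant demands, then
\[
1-\frac{1}{\PoF_\ff(\alpha)}=\sup_{C\in\ff}\Lambda_\alpha(C),
\]
where $1/\infty=0$, and the worst case is approached with two groups.
\label{thm:general}
\end{theorem}
\begin{proof}
The first inequality follows from Lemmas~\ref{lemma:complete}--\ref{lemma:util},
and the second from Lemma~\ref{lemma:shortfall}. For the matching lower bound,
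apply Lemma~\ref{lemma:lower} with $\mu X=C$, $k=1$, $Y=1$ and $\eta=0$, and take
the supremum over $s$, $t$ and $C$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}
Let $0<\epsilon,\delta<1$ and $0\leq\alpha<1$. If every demand satisfies the
$(\epsilon,\delta)$-lower deviation inequality, then
\[
\PoF(\alpha)\leq\frac{1}{\alpha+(1-\delta)(1-\max(\alpha,\epsilon))}.
\]
For each choice of $\epsilon,\delta,\alpha$, instances with two groups come
arbitrarily close to this bound.
\label{thm:main}
\end{theorem}
\begin{proof}
We have $F_i\leq\delta$ on $[0,a]$, so $g_i(x)\geq p\min(x,a)$. Thus
\[
1-D_i(1-\alpha)=\alpha+g_i(1-\alpha)\geq\alpha+p\min(1-\alpha,a),
\]
and Theorem~\ref{thm:general} gives the upper bound.

Constant demands satisfy the inequality, so for tightness it suffices to bound
$\sup\Lambda_\alpha$ from below. Suppose that $\alpha\geq\epsilon$. For $X^0$,
equation~\eqref{eq:ex1} gives $c(t)=t/p$ and $L(0,t)=\delta(1-\alpha-t)$, which
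tends to $\delta(1-\alpha)$ as $t\to0$.

Suppose that $\alpha<\epsilon$, so that $b<1-\alpha$. Fix $t\in(b,1-\alpha)$ and
choose $a'\in(a,1)$ with $pa'<t$. For $X^{a',\gamma}$, equation~\eqref{eq:ex2}
gives $c(t)=a'+(t-pa')/\gamma$. Hence $L(0,t)=(1-\alpha-t)(1-t/c(t))$ tends to
$1-\alpha-t$ as $\gamma\to0$. Letting $t\to b$ gives
$\sup\Lambda_\alpha\geq1-\alpha-b$.
\end{proof}

Letting $\delta\to1$ shows that Theorem~\ref{thm:DK} is tight for unrestricted
demands.

\subsection{The mean-weighted allocation}

The clipped vector depends on the full distributions. We next ask what can be
achieved by a {\em mean-based rule}, that is, one whose allocation is a function
of $R,\mu_1,\ldots,\mu_K$ and the parameters $\epsilon,\delta$ alone. Let
\[
\rho=\frac{2\sqrt b}{1+\sqrt b}.
\]

\begin{lemma}
For each $r>a$ there is a number $\nu$ such that, for every $X\geq0$ with mean 1
that satisfies the $(\epsilon,\delta)$-lower deviation inequality,
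\begin{equation}
g(r)-\rho\,g(x)+\nu(x-r)\geq0\qquad\text{for all }x\geq0.
\label{eq:dual}
\end{equation}
\label{lemma:dual}
\end{lemma}
\begin{proof}
The slope of $g$ is at least $p$ on $[0,a]$. So, for $x\leq r$,
\begin{equation}
g(r)-\rho g(x)=\bigl(g(r)-g(x)\bigr)+(1-\rho)g(x)
\geq p(a-x)^++(1-\rho)p\min(x,a)=b-\rho p\min(x,a).
\label{eq:left}
\end{equation}

{\em Case 1: $\rho r\leq a$.} Take $\nu=b/r\geq\rho p$. For $x\leq r$, the right
side of~\eqref{eq:left} is at least $b-\nu x=\nu(r-x)$. For $x>r$, put
$\theta=r/x$. Concavity gives $g(r)\geq\theta g(x)$, so the left side
of~\eqref{eq:dual} is at least
\[
(\theta-\rho)g(x)+b(1/\theta-1).
\]
This is affine in $g(x)\in[0,1]$ and is nonnegative at $g(x)=0$. At $g(x)=1$ it
is at least $2\sqrt b-b-\rho$ by the AM--GM inequality. That number is
nonnegative because $(2-\sqrt b)(1+\sqrt b)\geq2$.

{\em Case 2: $\rho r>a$.} Take $\nu=(1-\rho)b/(r-a)<\rho p$. For $x\leq r$, the
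right side of~\eqref{eq:left} equals $\nu(r-a)+\rho p(a-x)^+\geq\nu(r-x)$. For
$x>r$, put $\theta=(r-a)/(x-a)$. Concavity gives
$g(r)\geq(1-\theta)b+\theta g(x)$, so the left side of~\eqref{eq:dual} is at
least
\[
(1-\theta)b+(\theta-\rho)g(x)+(1-\rho)b(1/\theta-1).
\]
Again this is nonnegative at $g(x)=0$. At $g(x)=1$ it equals
$(1-b)\theta+(1-\rho)b/\theta-\rho(1-b)$. This is nonnegative by the AM--GM
inequality, since $2\sqrt{(1-b)(1-\rho)b}=2\sqrt b\,(1-\sqrt b)=\rho(1-b)$.
\end{proof}

\begin{theorem}
Under the $(\epsilon,\delta)$-lower deviation inequality, the mean-weighted
allocation has utilization at least $\min(1-\delta,\rho)\,U^*$. No mean-based
rule guarantees a larger fraction of $U^*$, and no mean-based rule guarantees
$\alpha$-fairness for any $\alpha<\epsilon+\delta-\epsilon\delta$.
\label{thm:mean}
\end{theorem}
\begin{proof}
Let $r=R/Z$. The utilization is $\sum_i\mu_ig_i(r)$. If $r\leq a$, this is at
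least $pR\geq pU^*$. If $r>a$, apply~\eqref{eq:dual} to group $i$ with
$x=v_i^*/\mu_i$, multiply by $\mu_i$, and sum. The terms with $\nu$ cancel, and
$\sum_i\mu_ig_i(r)\geq\rho U^*$.

Now fix a mean-based rule. Take $K$ groups of mean 1 and $R=Kr$. Let $wK$ groups
have availability function $g_{\mathrm{II}}$ and the others $g_{\mathrm{I}}$,
where $w\in(0,1)$ is rational and $wK$ is an integer. The allocation does not
depend on which groups have which type. Averaging over all placements and using
concavity, we find a placement with utilization at most
$K((1-w)g_{\mathrm{I}}(r)+wg_{\mathrm{II}}(r))$. We use this twice.

First, let type I be $X^0$, let type II be constant, and let $r=w$. Then
$U^*=Kw$, so the rule obtains at most a fraction $(1-w)p+w$ of $U^*$. This tends
to $p$ as $w\to0$.

Second, let type I be $X^{a',\gamma}$, let type II be $X^0$, and let
$r=(1-w)a+w/p$. Giving $a$ to each group of type I and $1/p$ to each group of
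type II shows that $U^*\geq K(b+(1-b)w)$. We have
$g_{\mathrm{II}}(r)=b+(1-b)w$, and $g_{\mathrm{I}}(r)\to b$ as $a'\to a$ and
$\gamma\to0$. So the guarantee of the rule is at most
\[
\frac{b+(1-b)w^2}{b+(1-b)w},
\]
which tends to $\rho$ as $w\to\sqrt b/(1+\sqrt b)$.

For fairness, take two groups of mean 1 and $R=2$. Give constant demand to a
group that receives at least 1, and demand $X^{a',\gamma}$ to the other. Their
availabilities differ by at least $1-pa'-\gamma$, which can be made arbitrarily
close to $1-b=\epsilon+\delta-\epsilon\delta$.
\end{proof}

Since $1-\rho=(1-b)/(1+\sqrt b)^2$, the worst loss of the mean-weighted
allocation for small $\epsilon$ and $\delta$ is about
$\max(\delta,(\epsilon+\delta)/4)$, compared with $\epsilon+\delta$ in
Theorem~\ref{thm:MF}. The last statement of Theorem~\ref{thm:mean} also shows
that reaching small $\alpha$ requires more information than the means.

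\section{Results for specific distributions}
\label{sect:specific}

We return to the three families treated in~\cite{MF}. To each of their members
we assign a {\em size} $M$ such that the normalized demand satisfies
\begin{equation}
\mathrm{Var}(X)\leq1/M
\qquad\text{and}\qquad
\Pr[X\leq1-u]\leq e^{-Mu^2/2}\quad\text{for }0<u<1.
\label{eq:size}
\end{equation}
The tail inequalities that we use for this are standard (see~\cite{BLM}).

To find sharp constants, we need the limit of $\Lambda_\alpha$ for nearly normal
demands. Fix $\xi\geq0$. For a random variable $W$ and $u<w$, let
\[
A_W(u,w)=\frac{1}{w-u}\int_u^w\Pr[W\leq z]\,dz,
\qquad
H_W(w)=\bigl(\E[(W-w)^+]-\xi\bigr)^+.
\]
With $N$ a standard normal variable, define
\begin{equation}
\kappa(\xi)=\sup_{u<w}\ A_N(u,w)\,\frac{(w-u)H_N(w)}{w-u+H_N(w)}.
\label{eq:kappa}
\end{equation}
This number is positive, and the next proof shows that it is finite. A numerical
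evaluation, not used in any proof, gives $\kappa(0)\approx0.094$.

\begin{lemma}
Let $X_n\geq0$ have mean 1 and standard deviation $\sigma_n>0$. If
$\sigma_n\to0$ and $W_n=(X_n-1)/\sigma_n$ converges in distribution to $N$, then
$\Lambda_{\xi\sigma_n}(X_n)/\sigma_n\to\kappa(\xi)$.
\label{lemma:clt}
\end{lemma}
\begin{proof}
We drop the index $n$. In~\eqref{eq:L}, substitute $c(s)=1+\sigma u$ and
$c(t)=1+\sigma w$. Then $h=\sigma H_W(w)$, $d=\sigma(w-u)$ and
$d-(t-s)=dA_W(u,w)$. Hence $\Lambda_{\xi\sigma}(X)/\sigma$ is the supremum, over
$-1/\sigma\leq u<w$, of
\begin{equation}
A_W(u,w)\,\frac{(w-u)H_W(w)}{w-u+sH_W(w)},
\qquad\text{where } s=1-\sigma\E[(W-u)^+].
\label{eq:scaled}
\end{equation}
Pairs with $H_W(w)=0$ do not arise from~\eqref{eq:L}, but they contribute 0.

Expression~\eqref{eq:scaled} is at most $A_WH_W$. Since $\E[W^2]=1$, both
$\E[(W-w)^+]$ and $\E[(w-W)^+]$ are at most $1+|w|$. Also $H_W(w)\leq1/(4w)$ for
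$w>0$, and $A_W(u,w)\leq1/w^2$ for $w<0$. Fix $B\geq1$. These estimates give
$A_WH_W\leq2/B$ for $|w|\geq B$, and $A_WH_W\leq(1+B)^2/(w-u)$ for $|w|\leq B$.
So~\eqref{eq:scaled} is at most $4/B$ outside the bounded set
\[
S_B=\{(u,w):|w|\leq B,\ 0<w-u\leq B^3\}.
\]
The same holds for the expression in~\eqref{eq:kappa}.

For large $n$, all of $S_B$ satisfies $u\geq-1/\sigma$. On $S_B$ we have $s\to1$
uniformly. We have $A_W\to A_N$ uniformly, because the limiting distribution
function is continuous. We also have $H_W\to H_N$ uniformly on $[-B,B]$, because
the $W_n$ are uniformly integrable and these functions are 1-Lipschitz. Replacing
$s$ by 1 changes~\eqref{eq:scaled} by a factor between $s$ and 1, and
$H\mapsto(w-u)H/(w-u+H)$ is 1-Lipschitz on $H\geq0$. Thus~\eqref{eq:scaled}
converges uniformly on $S_B$ to the expression in~\eqref{eq:kappa}. Let
$n\to\infty$ and then $B\to\infty$.
\end{proof}

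\subsection{Binomial distribution}

For a binomial demand with $n$ trials and success probability $\theta>0$, let
$M=n\theta$. Then $\mathrm{Var}(X)=(1-\theta)/M$, and the Chernoff bound
gives~\eqref{eq:size}. The standardized demand tends to $N$ whenever
$M(1-\theta)\to\infty$.

\subsection{Normal distribution}

Demands cannot be negative, so by a normal demand we mean $C=(\mu+\tau N)^+$
with $\mu,\tau>0$. Let $M=\mu^2/\tau^2$. As $C$ is a $\tau$-Lipschitz function
of $N$, we have $\mathrm{Var}(C)\leq\tau^2$ and
$\Pr[C\leq\E[C]-z]\leq e^{-z^2/(2\tau^2)}$ for $z>0$. Together with
$\E[C]\geq\mu$, this gives~\eqref{eq:size}. The standardized demand tends to $N$
as $M\to\infty$.

\subsection{Poisson distribution}

For a Poisson demand, let $M$ be its mean. Then $\mathrm{Var}(X)=1/M$, the
standardized demand tends to $N$ as $M\to\infty$, and the Chernoff bound reads
\begin{equation}
\Pr[X\leq1-u]\leq e^{-M\phi(u)},
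\qquad\phi(u)=u+(1-u)\ln(1-u)\geq u^2/2.
\label{eq:poisson}
\end{equation}
By Stirling's formula, this probability is $e^{-(\phi(u)+o(1))M}$ for fixed
$u\in(0,1)$.

The following theorem collects our conclusions for the three families.

\begin{theorem}
Let $\ff(M)$ consist of all binomial, normal and Poisson demands of size at
least $M$, and let $\mathcal{P}(M)$ consist of the Poisson demands among them.
\begin{enumerate}
\item For all $M>0$ and $0\leq\alpha<1$,
\[
1-\frac{1}{\PoF_{\ff(M)}(\alpha)}\leq\sqrt{\frac{\pi}{2M}}\;e^{-M\alpha^2/2}.
\]
\item For fixed $\xi\geq0$, as $M\to\infty$,
\[
\PoF_{\ff(M)}\bigl(\xi/\sqrt M\bigr)=1+\frac{\kappa(\xi)+o(1)}{\sqrt M},
\]
and the same holds for $\mathcal{P}(M)$.
\item For fixed $\alpha\in(0,1)$, as $M\to\infty$, we have
$\PoF_{\mathcal{P}(M)}(\alpha)=1+e^{-(\phi(\alpha)+o(1))M}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 follows from Theorem~\ref{thm:general}, since~\eqref{eq:size} gives
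\[
D(1-\alpha)\leq\int_\alpha^\infty e^{-Mu^2/2}\,du
\leq e^{-M\alpha^2/2}\int_0^\infty e^{-Mz^2/2}\,dz.
\]

For the lower bounds in parts 2 and 3, let $C_M$ be Poisson with mean $M$. Apply
Lemma~\ref{lemma:lower} with $\mu X=C_M$, a fixed $\eta\in(0,h)$, and a last
group that is Poisson with mean $kMm$. For large $k$, this group belongs to
$\mathcal{P}(M)$ and $\E[(1-Y)^+]\leq(kMm)^{-1/2}\leq\eta$. Letting $\eta\to0$
and optimizing over $s,t$ gives
\begin{equation}
1-1/\PoF_{\mathcal{P}(M)}(\alpha)\geq\Lambda_\alpha(C_M).
\label{eq:poislower}
\end{equation}

In part 2, the lower bound now follows from Lemma~\ref{lemma:clt}. For the upper
bound, take any $M_n\to\infty$ and any normalized demands $X_n$ from $\ff(M_n)$,
with standard deviations $\sigma_n$. Passing to a subsequence, assume that
$\sigma_n\sqrt{M_n}\in[0,1]$ converges. If the limit is 0, then
$\Lambda_\alpha(X_n)\leq\E[(1-X_n)^+]\leq\sigma_n=o(M_n^{-1/2})$ for every
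$\alpha$. Otherwise the standardized demands tend to $N$; for the binomial ones
this is because $1-\theta\geq\sigma_n^2M_n$ stays away from 0. Monotonicity in
$\alpha$ and Lemma~\ref{lemma:clt} then give
\[
\Lambda_{\xi/\sqrt{M_n}}(X_n)\leq\Lambda_{\xi\sigma_n}(X_n)
\leq(\kappa(\xi)+o(1))/\sqrt{M_n}.
\]
Theorem~\ref{thm:general} completes part 2.

In part 3, the upper bound follows from Theorem~\ref{thm:general}
and~\eqref{eq:poisson}, since $D(1-\alpha)\leq F(1-\alpha)$. For the lower
bound, fix $0<\gamma<(1-\alpha)/2$, and take $y=1-\alpha-\gamma$ and $t=g(y)$
for the demand $C_M$. Then $t\leq y$, so $h\geq\gamma$ and
\[
L(0,t)=hD(y)/y\geq\gamma^2F(y-\gamma)=e^{-(\phi(\alpha+2\gamma)+o(1))M}.
\]
Use~\eqref{eq:poislower} and let $\gamma\to0$.
\end{proof}

\subsection{Other examples}

Theorem~\ref{thm:general} also gives exact answers for families that are not
sharply concentrated. The first is defined by a variance bound. As in Scarf's
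inventory problem~\cite{Scarf}, two-point distributions are extremal.

\begin{corollary}
Let $\sigma>0$, and let $\ff$ consist of all demands with
$\mathrm{Var}(C)\leq\sigma^2\E[C]^2$. Then
\[
1-\frac{1}{\PoF_\ff(\alpha)}
=\max_{\alpha\leq z\leq1}
\frac{\sigma^2(z-\alpha)}{\bigl(\sqrt{\sigma^2+z^2}+z\sqrt{1-z}\bigr)^2}.
\]
In particular, $\PoF_\ff(0)=1+(1+o(1))\,\sigma/(3\sqrt3)$ as $\sigma\to0$.
\end{corollary}
\begin{proof}
We compute $\sup\Lambda_\alpha$. Fix $X,s,t$ with $L(s,t)>0$, and let $y=c(t)$.
Both $\{X\leq y\}$ and $\{X>y\}$ have positive probability. Replace $X$ by its
conditional mean on each of these events. This preserves the mean and $g(y)$,
does not increase the variance, and does not decrease $g$ anywhere, by Jensen's
inequality. So $c(t)$ is unchanged and $c(s)$ does not increase. Hence $d$ and
$L(s,t)$ do not decrease, and it suffices to consider two-point distributions.

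Let $X$ equal $x_0=1-z$ with probability $1-\theta$ and $x_0+z/\theta$ with
probability $\theta$, where $0<z\leq1$ and $0<\theta<1$. The slope of $c$ is 1
below $x_0$ and $1/\theta$ above it. Thus $L(s,t)=0$ unless $t>x_0$, which
requires $z>\alpha$. Fix $t>x_0$. For $s\leq x_0$, the numerator
in~\eqref{eq:L} is constant and the denominator $c(t)-(1-h)s$ is nonincreasing.
For $s\geq x_0$, the value $L(s,t)=h(1-\theta)/(1+hs/d)$ is nonincreasing in
$s$. So $s=x_0$ is optimal. Since $h+(t-x_0)=z-\alpha$, optimizing over $t$ by
the Cauchy--Schwarz inequality gives
\[
\Lambda_\alpha(X)=\sup_{x_0<t<1-\alpha}\frac{1-\theta}{1/h+\theta x_0/(t-x_0)}
=\frac{(1-\theta)(z-\alpha)}{\bigl(1+\sqrt{\theta(1-z)}\bigr)^2}.
\]
This decreases in $\theta$. The variance is $z^2(1-\theta)/\theta$, so the least
admissible $\theta$ is $z^2/(\sigma^2+z^2)$. Substituting it gives the formula.

For $\alpha=0$, put $z=\sigma\zeta$. The objective divided by $\sigma$ is at
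most $1/\zeta$, and as $\sigma\to0$ it converges uniformly on bounded sets to
$\zeta/(\sqrt{1+\zeta^2}+\zeta)^2$. The maximum of this function is
$1/(3\sqrt3)$, at $\zeta=1/\sqrt3$.
\end{proof}

Mettanant and Fakcharoenphol remark that their method gives no useful bound for
exponential demands, while the result of~\cite{DK} for them needs all groups to
have the same shape. Our last example allows different shapes. A demand is
{\em new better than used in expectation} (NBUE) if
$\E[C-x\mid C>x]\leq\E[C]$ whenever $x\geq0$ and $\Pr[C>x]>0$. This class
contains the constants and all distributions with increasing failure
rate~\cite{BP}, and hence all log-concave densities on $[0,\infty)$. The
comparison with the exponential distribution used below is classical in
reliability theory.

\begin{corollary}
Let $\ff$ be the NBUE demands and let $X_{\exp}$ be exponential with mean 1.
Then
\[
\PoF_\ff(\alpha)=\frac{1}{1-\Lambda_\alpha(X_{\exp})}
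\leq\frac{4}{4-(1-\alpha)^2}\leq\frac43.
\]
\end{corollary}
\begin{proof}
The NBUE condition says that $1-g(x)\leq1-F(x)$, and $1-F=g'$ almost everywhere.
Integrating $g'/(1-g)\geq1$ from $c(s)$ to $c(t)$ gives
$d\leq\ln\frac{1-s}{1-t}$, with equality for $X_{\exp}$. Since $L$ is
nondecreasing in $d$, the exponential distribution maximizes $\Lambda_\alpha$
over $\ff$, and Theorem~\ref{thm:general} gives the equality. For $X_{\exp}$ we
have $F(c(t))=t$, so Lemma~\ref{lemma:shortfall} gives
$L(s,t)\leq t(1-\alpha-t)\leq(1-\alpha)^2/4$.
\end{proof}

Evaluated numerically, the exact value at $\alpha=0$ is about $1.181$.

\begin{thebibliography}{9}

\bibitem{BP}
R.~E. Barlow and F.~Proschan.
\newblock {\em Statistical Theory of Reliability and Life Testing: Probability
  Models}.
\newblock Holt, Rinehart and Winston, 1975.

\bibitem{BFT}
D.~Bertsimas, V.~F. Farias, and N.~Trichakis.
\newblock The price of fairness.
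\newblock {\em Operations Research}, 59(1):17--31, 2011.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\newblock {\em Concentration Inequalities: A Nonasymptotic Theory of
  Independence}.
\newblock Oxford University Press, 2013.

\bibitem{CDG}
Y.~Cao, Y.~Ding, and D.~Granot.
\newblock Tight bounds for the price of fairness.
\newblock arXiv:2311.18339, 2023.

\bibitem{DK}
K.~Donahue and J.~Kleinberg.
\newblock Fairness and utilization in allocating resources with uncertain
  demand.
\newblock In {\em Proceedings of FAT* 2020}, pages 658--668. ACM, 2020.

\bibitem{Elzayn}
H.~Elzayn, S.~Jabbari, C.~Jung, M.~Kearns, S.~Neel, A.~Roth, and Z.~Schutzman.
\newblock Fair algorithms for learning in allocation problems.
\newblock In {\em Proceedings of FAT* 2019}, pages 170--179. ACM, 2019.

\bibitem{MNR}
V.~Manshadi, R.~Niazadeh, and S.~Rodilitz.
\newblock Fair dynamic rationing.
\newblock arXiv:2102.01240, 2021.

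\bibitem{MF}
V.~Mettanant and J.~Fakcharoenphol.
\newblock Fair resource allocation for demands with sharp lower tail
  inequalities.
\newblock arXiv:2101.12403, 2021.

\bibitem{Scarf}
H.~Scarf.
\newblock A min-max solution of an inventory problem.
\newblock In {\em Studies in the Mathematical Theory of Inventory and
  Production}, pages 201--209. Stanford University Press, 1958.

\end{thebibliography}

\end{document}
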